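# A SHORT PROOF OF THE FINITE-SAMPLE BOUND FOR BOOSTED CURRICULUM REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosted curriculum reinforcement learning (BCRL) fits one additive correction to the action-value function for each task of a curriculum. Its main guarantee, Theorem 4 of Klink et al. (2022), bounds the expected error of each fit. However, the published proof delegates the statistical work to a regression theorem whose own proof is long. In this paper, we prove the bound from first principles. We generate each training example by choosing one of three unlabeled inputs and only then drawing its label. Conditionally on the inputs, the elementary argument for finite function classes applies directly, with no Rademacher process, contraction inequality, packing bound, or tail integration. The proof keeps the approximation and propagation terms unchanged, and it improves the estimation term from the fourth to the second power of the range of the targets.

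## 1 INTRODUCTION

Curriculum methods in reinforcement learning reach a hard task through a sequence of easier ones. In BCRL (Klink et al., 2022), the agent freezes the action-value function obtained from earlier tasks and learns a residual for the current task by repeated least-squares regression. The analysis of the method culminates in a finite-sample bound, which splits the error of each regression into approximation, propagation, and estimation terms.

The published derivation is brief because it invokes Theorem 11.5 of Györfi et al. (2002), an oracle inequality for truncated least squares. That theorem contains nearly all of the difficulty. For a finite function class, such an inequality takes a few lines, since the second moment of the excess squared loss is controlled by its mean. For an infinite class, one usually conditions on a doubled sample, so that only finitely many functions need to be distinguished. This conditioning destroys the relation between the mean and the second moment, and further work is needed to compensate.

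In this paper, we condition on less. We fix a table of inputs and leave the labels random. The table suffices to make the rounded class finite, while the randomness of the labels preserves the moment relation. The oracle inequality then follows from one scalar estimate, a count, and Jensen's inequality, and a telescoping sum turns it into the bound for BCRL. We prove every step, including the counting lemma. For completeness, we also derive the convergence guarantee of Klink et al. (2022).

## 2 RELATED WORK

The analysis of BCRL builds on that of boosted fitted $Q$-iteration (Tosatto et al., 2017) and on the error propagation results of Farahmand (2011). Our telescoping step is a rewriting of Theorem 5.3 of the latter. The regression theorem of Györfi et al. (2002) rests on a deviation inequality of Lee et al. (1996) and a packing bound of Haussler (1992). More recent routes to fast rates use offset Rademacher processes (Liang et al., 2015; Duan et al., 2023), chaining under a moment condition (Balázs et al., 2016), or conditional PAC-Bayes bounds (Grünwald et al., 2021). The last of these is closest to our argument. We compare these approaches in Appendix A.

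The ingredients of our proof are known. The exponential-moment argument for finite classes is standard (Barron, 1991; van Erven et al., 2015), as is counting a rounded class (Anthony & Bartlett, 1999, Chapter 12). Ghost samples go back to Vapnik & Chervonenkis (1971). Devroye (1982) and Catoni (2007) use ghost samples larger than the training set, and Schmidt-Hieber (2020) uses an unlabeled one together with a separate treatment of the noise. Selecting one example per row of a table is the supersample construction of Steinke & Zakynthinou (2020), studied with any number of candidates by Haghifam et al. (2020). Our contribution is the observation that, with three candidates and labels drawn after the selection, the finite-class argument alone yields the required inequality. We are not aware of an earlier proof of this form.

## 3 PRELIMINARIES

### 3.1 DEFINITIONS AND NOTATION

Task $t$ is a Markov decision process with state space $\mathcal S$, finite action set $\mathcal A$, bounded rewards, and discount $\gamma\in[0,1)$. Its optimal Bellman operator acts on bounded measurable functions by

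$$(T_t^*Q)(s,a)=\mathbb E\big[r+\gamma\max_{a'}Q(s',a')\,\big|\,s,a\big]$$

and has fixed point $Q_t^*$. We write $\|\cdot\|_\mu$ for the $L_2$-norm under a distribution $\mu$, and $\beta_B$ for clipping to $[-B,B]$. Logarithms are natural.

A family of sets *shatters* a finite set if its intersections with that set produce all of its subsets. The VC-dimension of the family is the largest size of a shattered set. For a class $\mathcal F$ of measurable real functions, $V=V_{\mathcal F^+}<\infty$ denotes the VC-dimension of the subgraphs $\{(x,z):z\le f(x)\}$, $f\in\mathcal F$. We use the following weak form of a classical count.

**Lemma 1.** *(Sauer, 1972; Shelah, 1972). A family of subsets of an $n$-point set with VC-dimension at most $V$ has at most $(n+1)^V$ members.*

### 3.2 BOOSTED CURRICULUM REINFORCEMENT LEARNING

BCRL enters task $t$ with a bounded function $Q_t^0$ inherited from the earlier tasks. The analytic, one-step, and empirical residuals at iteration $k\ge1$ are

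$$\bar\varrho_t^k=(T_t^*)^kQ_t^0-Q_t^0,\qquad \varrho_t^k=T_t^*Q_t^{k-1}-Q_t^0,\qquad \tilde\varrho_t^k=r+\gamma\max_{a'}Q_t^{k-1}(s',a')-Q_t^0(s,a).$$

Given $N$ transitions $(s,a,r,s')$, the algorithm computes a least-squares fit $\hat f\in\mathcal F$ to the targets $\tilde\varrho_t^k$. As usual, the minimizer is assumed to exist and to be chosen measurably. With $B_t^k=\max(\|\tilde\varrho_t^k\|_\infty,1)$, the new iterate and its error are

$$Q_t^k=Q_t^0+\beta_{B_t^k}\hat f,\qquad \varepsilon_t^k=T_t^*Q_t^{k-1}-Q_t^k=\varrho_t^k-\beta_{B_t^k}\hat f. \tag{1}$$

Let $L$ be the Lipschitz coefficient of $T_t^*$ in $\|\cdot\|_\mu$. Theorem 4 of Klink et al. (2022) states that

$$\begin{aligned}\mathbb E\big[\|\varepsilon_t^k\|_\mu^2\big]\le{}&4\inf_{f\in\mathcal F}\|f-\bar\varrho_t^k\|_\mu^2+4\Big(\sum_{i=1}^{k-1}L^i\|\varepsilon_t^{k-i}\|_\mu\Big)^2\\&+\frac{5136(B_t^k)^4}{N}\Big(\log 42e+2\log\big(480e(B_t^k)^2\big)+2V\log N\Big).\end{aligned}\tag{2}$$

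**Sampling model.** The earlier iterates $Q_t^0,\dots,Q_t^{k-1}$ are treated as given, and the expectation is conditional on them. Under this conditioning, the $N$ transitions are independent draws from the task with $(s,a)\sim\mu$, and $\|\tilde\varrho_t^k\|_\infty$ is the essential supremum of the target. Klink et al. (2022) leave these conventions implicit, but they are the hypotheses of the regression theorem that their proof applies. Their pseudocode reuses one dataset across iterations, and their Lemma 2 evaluates the supremum on the sample. Appendix C shows that (2) is false under either of these alternative readings.

## 4 LEAST SQUARES WITH A TABLE OF UNLABELED INPUTS

We now consider a generic regression problem with $X\sim\mu$, $|Y|\le B$, and $m(x)=\mathbb E[Y\mid X=x]$. We fix a conditional law of $Y$ given $X=x$ that is supported on $[-B,B]$ and has mean $m(x)$ for every $x$. The excess loss of a function $g$ is

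$$\ell_g(x,y)=(g(x)-y)^2-(m(x)-y)^2 .$$

We generate the training sample in three steps:

1. Fill an $N\times3$ table $U=(U_{ij})$ with independent draws from $\mu$.
2. In each row $i$, independently select one of the three entries uniformly at random, and call it $X_i$.
3. Independently draw each $Y_i$ from the law of $Y$ given $X=X_i$.

Whichever positions are selected, the pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and the $2N$ unselected entries are draws from $\mu$ independent of these pairs. We compare the error of $g$ on the table with its excess loss on the sample through

$$W(g)=\frac14\sum_{i=1}^N\sum_{j=1}^3(g-m)^2(U_{ij})-\sum_{i=1}^N\ell_g(X_i,Y_i). \tag{3}$$

**Lemma 2.** *Let $B=1$. For every table $U$ and every function $g$ with values in $[-1,1]$, we have $\mathbb E\big[e^{W(g)/64}\mid U\big]\le1$.*

After rounding, the functions of $\mathcal F$ have only polynomially many restrictions to the table. Summing Lemma 2 over these restrictions gives the oracle inequality.

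**Proposition 1.** *Let $\hat f$ be a least-squares fit in $\mathcal F$ to $N$ independent copies of $(X,Y)$. Then,*

$$\mathbb E\big[\|\beta_B\hat f-m\|_\mu^2\big]\le2\inf_{f\in\mathcal F}\|f-m\|_\mu^2+\frac{B^2}{N}\big(12+640\,V\log N\big). \tag{4}$$

**Remarks.** The class $\mathcal F$ need not be bounded or convex, and it need not contain $m$. The three columns account for the leading constant. The exponential estimate retains $3/4$ of the mean squared error on the table, and $2/3$ of the table is unseen by the learner. The product is $1/2$, which gives the factor $2$ needed for (2).

## 5 THEORETICAL ANALYSIS

We now state the two guarantees for BCRL. All proofs are in Appendix B.

### 5.1 CONVERGENCE GUARANTEES

The first guarantee concerns the idealized update, in which an operator $S$ replaces the regression on samples.

**Theorem 1.** *(Theorem 2 of Klink et al. (2022)). Let $Q_t^k=Q_t^0+S\varrho_t^k$ for $k\ge1$. Suppose that, in some norm, $T_t^*$ is $L$-Lipschitz and $\|y-Sy\|\le\lambda\|y\|$ for all bounded measurable $y$. Then, with $q=L(1+\lambda)$,*

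$$\|Q_t^k-Q_t^*\|\le\Big(\lambda\sum_{i=0}^{k-1}q^i+q^k\Big)\|Q_t^0-Q_t^*\|. \tag{5}$$

The original proof of this result is already elementary, and ours only condenses it. It is not used in what follows.

### 5.2 FINITE-SAMPLE APPROXIMATION ERROR ANALYSIS

Our main result concerns the sampled update (1).

**Theorem 2.** *In the setting of Section 3.2, for all $k\ge1$ and $N\ge1$,*

$$\mathbb E\big[\|\varepsilon_t^k\|_\mu^2\big]\le4\inf_{f\in\mathcal F}\|f-\bar\varrho_t^k\|_\mu^2+4\Big(\sum_{i=1}^{k-1}L^i\|\varepsilon_t^{k-i}\|_\mu\Big)^2+\frac{(B_t^k)^2}{N}\big(12+640\,V\log N\big). \tag{6}$$

*In particular, (2) holds.*

The first two terms coincide with those of (2), and no condition such as $L<1$ is needed. The third term is smaller for every value of the parameters, and it scales quadratically with the range of the targets.

## 6 CONCLUSION

We gave a self-contained proof of the finite-sample bound for BCRL, with a sharper estimation term. Its one probabilistic device is a table of unlabeled inputs, which reduces the regression problem to a finite class while keeping the labels centered at the regression function. A bound that covers the reuse of data across iterations would need additional assumptions or an additional term, as Appendix C shows.

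## A DISCUSSION OF RELATED PROOF METHODS

The table lists the steps that each method uses to obtain a fast rate for an infinite class.

| Method | Probabilistic steps | Size of the class |
|---|---|---|
| Györfi et al. (2002), as used for (2) | Ghost sample, an auxiliary deviation theorem for second moments, random signs, Bernstein's inequality, tail integration | Packing bound derived from Sauer's lemma |
| Liang et al. (2015) | Split into multiplier and quadratic processes, symmetrization and contraction of each, offset maximal inequality | Covering numbers |
| Grünwald et al. (2021) | Labeled two-column table, a dedicated exponential inequality for that table, conversion through the Bernstein condition | Prior depending on the table |
| This paper | Unlabeled three-column table, the finite-class moment estimate | Rounding and Sauer's lemma |

The first three methods condition on the labels. The conditional mean of the excess loss can then be negative, so it no longer controls the second moment, and each method has a step that compensates for this. Our proof needs no such step. Balázs et al. (2016) also use the finite-class estimate directly, but on a cover that is fixed in advance and controls the loss pointwise. Finite VC-dimension does not supply such a cover.

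The more recent works are not stated for the truncated estimator and would have to be adapted to give (2). They also provide results that we do not pursue, such as high-probability bounds and rates for larger classes.

## B PROOFS

**Lemma 1.** *A family of VC-dimension at most $V$ on $n$ points has at most $(n+1)^V$ members.*

*Proof.* We recall the standard induction. If $n=0$ or $V=0$, the family has at most one member. Otherwise, delete one point $p$ from every member. The resulting sets form a family of dimension at most $V$ on $n-1$ points. Those that arise twice form a family of dimension at most $V-1$, because adding $p$ to a set they shatter gives a set shattered by the original family. By induction, the total is at most $n^V+n^{V-1}\le(n+1)^V$. $\square$

**Lemma 2.** *If $B=1$ and $|g|\le1$, then $\mathbb E[e^{W(g)/64}\mid U]\le1$ for every table $U$.*

*Proof.* We have $|\ell_g|\le4$. The factorization $\ell_g=(g-m)(g+m-2y)$ gives

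$$\mathbb E[\ell_g\mid X=x]=(g-m)^2(x),\qquad \ell_g^2\le16\,(g-m)^2 .$$

Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\mathbb E\big[e^{-\ell_g/64}\mid X=x\big]\le1-\Big(\frac1{64}-\frac{16}{64^2}\Big)(g-m)^2(x)=1-\frac3{256}(g-m)^2(x).$$

Averaging over the three entries of row $i$ and using $1-z\le e^{-z}$ yields

$$\mathbb E\big[e^{-\ell_g(X_i,Y_i)/64}\mid U\big]\le\exp\Big(-\frac1{256}\sum_{j=1}^3(g-m)^2(U_{ij})\Big).$$

The pairs $(X_i,Y_i)$ are independent given $U$, so multiplying over $i$ proves the claim. $\square$

**Proposition 1.** *The truncated least-squares fit satisfies (4).*

*Proof.* Dividing $Y$ and $\mathcal F$ by $B$ leaves $V$ unchanged, so we assume $B=1$. We also assume $N\ge2$, since the left-hand side of (4) never exceeds $4$. Define the rounding $[f]=\lfloor N\beta_1f\rfloor/N$ and let $\hat g=[\hat f]$. Then $\hat g$ takes values in $[-1,1]$ and is within $1/N$ of $\beta_1\hat f$, so

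$$\big|(\hat g(x)-y)^2-(\beta_1\hat f(x)-y)^2\big|\le4/N\qquad\text{for all }x\text{ and all }|y|\le1. \tag{7}$$

We bound $\mathbb E[W(\hat g)]$ from both sides.

*Upper bound.* The values of $[f]$ on the table are determined by which of the points $(U_{ij},l/N)$, with integer $-N<l\le N$, lie in the subgraph of $f$. There are at most $6N^2$ such points. By Lemma 1, the rounded class has at most $(6N^2+1)^V\le N^{5V}$ restrictions to the table.

Now $W(g)$ depends on $g$ only through its restriction. For fixed $U$, we can therefore bound $e^{W(\hat g)/64}$ by the sum of $e^{W(g)/64}$ over one representative $g$ of each restriction. Lemma 2 gives $\mathbb E[e^{W(\hat g)/64}\mid U]\le N^{5V}$, and Jensen's inequality gives

$$\mathbb E[W(\hat g)]\le320\,V\log N. \tag{8}$$

*Lower bound.* In the first sum of (3), keep only the $2N$ unselected entries. They are independent of $\hat g$, so each summand has expectation $\mathbb E[\|\hat g-m\|_\mu^2]$.

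For the second sum, fix $f\in\mathcal F$ with $\|f-m\|_\mu<\infty$. If there is no such $f$, then (4) is trivial. Clipping does not increase the distance to a label in $[-1,1]$, and $\hat f$ minimizes the empirical loss. Together with (7), this gives

$$\sum_i\ell_{\hat g}(X_i,Y_i)\le4+\sum_i\ell_{\hat f}(X_i,Y_i)\le4+\sum_i\ell_f(X_i,Y_i).$$

The last sum has expectation $N\|f-m\|_\mu^2$. Hence,

$$\mathbb E[W(\hat g)]\ge\frac N2\,\mathbb E\big[\|\hat g-m\|_\mu^2\big]-N\|f-m\|_\mu^2-4. \tag{9}$$

Combining (8) and (9), we obtain

$$\mathbb E\big[\|\hat g-m\|_\mu^2\big]\le2\|f-m\|_\mu^2+\frac{8+640\,V\log N}{N}.$$

By (7) with $y=m(x)$, replacing $\hat g$ by $\beta_1\hat f$ adds at most $4/N$. Taking the infimum over $f$ proves (4). $\square$

**Theorem 1.** *The idealized iterates satisfy (5).*

*Proof.* Let $e_k=\|Q_t^k-Q_t^*\|$ and $d=T_t^*Q_t^{k-1}-Q_t^*$, so that $\|d\|\le Le_{k-1}$. The identity

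$$Q_t^k-Q_t^*=d-(I-S)(d+Q_t^*-Q_t^0)$$

gives $e_k\le qe_{k-1}+\lambda e_0$, and (5) follows by induction. $\square$

**Theorem 2.** *The sampled iterates satisfy (6), and hence (2).*

*Proof.* Condition on the earlier iterates, and take $X=(s,a)$, $Y=\tilde\varrho_t^k$, and $B=B_t^k$. Then $m=\varrho_t^k$ holds $\mu$-almost everywhere, so (1) and Proposition 1 give

$$\mathbb E\big[\|\varepsilon_t^k\|_\mu^2\big]\le2\inf_{f\in\mathcal F}\|f-\varrho_t^k\|_\mu^2+\frac{B^2}{N}\big(12+640\,V\log N\big).$$

Writing $T=T_t^*$, we have the telescoping sum

$$\bar\varrho_t^k-\varrho_t^k=T^kQ_t^0-TQ_t^{k-1}=\sum_{i=1}^{k-1}\Big(T^i\big(TQ_t^{k-i-1}\big)-T^iQ_t^{k-i}\Big),$$

whose $i$-th term has norm at most $L^i\|\varepsilon_t^{k-i}\|_\mu$. The inequality

$$\|f-\varrho_t^k\|_\mu^2\le2\|f-\bar\varrho_t^k\|_\mu^2+2\|\bar\varrho_t^k-\varrho_t^k\|_\mu^2$$

now gives (6). Finally, since $B\ge1$, the last term of (2) is at least $5136B^2(1+2V\log N)/N$, which exceeds the last term of (6). $\square$

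## C DETAILS ON THE SAMPLING MODEL

The following examples are not part of the proof. They show that neither convention of Section 3.2 can be dropped from (2). In both, $Q_t^0=0$ and every transition leaves the state unchanged.

### C.1 REUSING THE DATASET

Let $\mathcal S=\{1,\dots,N^2\}$ and $\mathcal A=\mathcal S^N$, with zero rewards, $\gamma=1/2$, and uniform $\mu$. Bounding a maximum of squares by their sum shows that $L^2\le|\mathcal A|/4$. Let $\mathcal F$ consist of the constants $0$ and $1/2$ and the functions

$$f_b(s,a)=\mathbf 1\big[a=b\text{ and }s\in\{b_1,\dots,b_N\}\big],\qquad b\in\mathcal A .$$

A point at height $z\le0$ lies in every subgraph, and a point at height $z>0$ lies in at most two. No three points are shattered, so $V\le2$.

In the first iteration, all targets are zero. Let $b$ be the list of sampled states. With probability at least $1-N/|\mathcal A|$, no sampled action equals $b$, and then $f_b$ is a least-squares minimizer. The algorithm does not specify how ties are broken, so let it return $f_b$ on this event and $0$ otherwise. In both cases, $\|\varepsilon_t^1\|_\mu^2\le1/(N|\mathcal A|)$.

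On the same event, reusing the data makes every target of the second iteration equal to $1/2$. The fit is the constant $1/2$, whereas $T_t^*f_b$ vanishes at all unsampled states. Thus $\|\varepsilon_t^2\|_\mu^2\ge(1-1/N)/4$. On the other hand, $\bar\varrho_t^2=0\in\mathcal F$, $B_t^2=1$, and the propagation term is at most $1/N$. The right-hand side of (2) is therefore $O(\log N/N)$, and (2) fails for large $N$.

### C.2 TAKING THE SUPREMUM OVER THE SAMPLE

Take one action, two states, $\gamma=0$, and $N\ge2$. The first state has $\mu$-mass $N^{-2}$ and reward $N$, and the second has reward $0$. Let $\mathcal F$ contain only the reward function, so that $V=0$ and the approximation term vanishes.

With probability at least $1-1/N$, the sample misses the first state. If $B_t^1$ is computed from the sample, then on this event $B_t^1=1$, and clipping gives $\|\varepsilon_t^1\|_\mu^2=(1-1/N)^2$. The left-hand side of (2) thus tends to $1$, while its right-hand side is $O(1/N)$ with probability tending to $1$.
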